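\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4}
\usepackage[authoryear]{natbib}

\def\SX{{\mathscr X}}
\def\SN{{\mathscr N}}
\def\SG{\mathcal{G}}
\def\SE{\mathcal{E}}
\def\SR{\mathcal{R}}
\def\SO{\mathcal{O}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\Ex{\mathsf{E}}
\def\Kb{\mathbf{K}}
\def\Db{\mathbf{D}}
\def\yb{\mathbf{y}}
\def\dd{\mathrm{d}}
\def\TT{^\top}
\def\tr{\mathrm{trace}}
\def\me{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Static Designs of Polynomial Size Dominate Active Discrimination Learning for Zero-Mean Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper compares sequential and static designs for discriminating between two fully specified zero-mean Gaussian process models from a single realisation. We show that, for any two strictly positive definite kernels on a finite candidate set, one static design with $\SO(n^{10})$ points is at least as informative, in the sense of Blackwell, as every sequential design with $n$ points. The constant is absolute. The data of any active learning rule can therefore be simulated exactly from the static data, without knowing the true model, and nothing is lost in hit rate, power or Kullback-Leibler divergence. On infinite design regions the same number of points matches all Bayes risks to within any positive tolerance. We then show that $2n^2$ points do so for stationary kernels on $\RR^d$ that vanish at infinity, and that $\SO(n^2/\me^2)$ points achieve tolerance $\me$ without this restriction. A construction with smooth stationary kernels shows that the order $n^2$ cannot be reduced.
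\end{abstract}

\section{Introduction}

Active learning rests on the expectation that an experimenter who looks at the data before choosing the next input needs fewer observations than one who plans everything in advance. For the prediction of a single Gaussian process this expectation is unfounded, since kriging variances do not depend on the observed values (cf.\ \cite{ww84}). For testing two simple hypotheses with a fixed number of conditionally independent observations, adaptation does not improve the error exponents either \citep{hayashi09}.

Discrimination between two Gaussian process models is a different matter. \cite{yousefi22} proposed both sequential and static designs for this problem, and compared them by simulation. Their sequential rule favours points where the two kriging predictors disagree, and the location of these points depends on the data. This raises the question of what a static design can never recover. It cannot be answered by replication, as there is only one realisation of the field. Nor can one observe all the points that the sequential rule might visit, as their number is not bounded in terms of the length of the run.

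Sequential discrimination goes back to \cite{chernoff59} and \cite{box67}. For correlated observations, \cite{heydari17} study sequential rules for Markov networks and \cite{castro14} quantify the gain from adaptation in the detection of sparse correlations. On the static side, \cite{bajovic11} show that maximising the Kullback-Leibler or Chernoff distance between two Gaussian models is NP-hard, and \cite{deboi26} describe the departures from a Gaussian process model that a given design can detect. \cite{aaronson15} bound from below the number of adaptive observations needed to tell weakly correlated Gaussian variables from independent ones. Exact simulations of adaptive by non-adaptive measurements are known for rotationally invariant random matrices \citep{sun19,needell22}, where they follow from the symmetry. None of these works bounds, for two arbitrary kernels, the size of a static design that is as informative as a sequential one.

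Our main result is such a bound (Section~\ref{S:main}). For two zero-mean models with strictly positive definite kernels on a finite candidate set, a single static design of size $\SO(n^{10})$ dominates all sequential designs of size $n$ in the sense of \cite{blackwell53}. The comparison has no error term and holds for all priors and loss functions at once. The bound depends neither on the kernels nor on the number of candidates. The design is a union of designs that make individual eigenvalues of $\Kb_0^{-1}\Kb_1$ extreme, $\Kb_0$ and $\Kb_1$ being the two kernel matrices. Example~1 explains why the two models must have the same mean.

Section~\ref{S:quadratic} treats infinite design regions, where optimal designs need not exist and the Bayes risks are matched up to a tolerance. We show there that order $n^2$ points are enough if the tolerance is fixed, or if the kernels are stationary and vanish at infinity on the whole of $\RR^d$ or $\ZZ^d$. This order is attained by a family of stationary kernels, constructed in Appendix~\ref{S:app}.

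\section{Notation}

Under model $i\in\{0,1\}$, $Y$ is a Gaussian random field on $\SX$ with zero mean and measurable covariance kernel $K_i$. We assume throughout that the kernel matrix $\Kb_{i,S}$ is nonsingular for every finite $S\subset\SX$. A known common mean can be subtracted, and noisy replications are covered by treating each replicate as a separate point of $\SX$. We write $\varphi(\cdot;\Kb)$ for the density of $\SN(0,\Kb)$.

A \emph{static design} is a finite set $S\subset\SX$. A \emph{sequential design} $\pi$ of size $n\leq|\SX|$ observes $y_j=Y(x_j)$ at distinct points $x_1,\ldots,x_n$, where $x_j$ is a measurable function of $y_1,\ldots,y_{j-1}$. Let $T(\yb)=(x_1,\ldots,x_n)$ be the points visited. Multiplying the successive kriging densities shows that $\yb$ has density $\varphi(\yb;\Kb_{i,T(\yb)})$. In particular, every strictly positive definite kernel $K$ satisfies
\begin{equation}\label{mass}
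\int_{\RR^n}\varphi(\yb;\Kb_{T(\yb)})\,\dd\yb=1\,.
\end{equation}
Likewise, conditional distributions given $\yb$ are those obtained by treating $T(\yb)$ as fixed.

A design defines an \emph{experiment} $\SE$, that is, a pair of densities $p_0,p_1$. With $L=\log(p_1/p_0)$, its Bayes risks and its Hellinger transform are
\[
\SR_w(\SE)=\Ex_0\min\{w,(1-w)e^{L}\}\,,\qquad h_s(\SE)=\Ex_0\{e^{sL}\}\,,\qquad w,s\in(0,1)\,.
\]
The average hit rate obtained by selecting the model with the larger likelihood is $1-\SR_{1/2}$. The risk of a randomised design is an average of risks of deterministic ones, so randomisation needs no separate treatment.

We say that $\SE$ \emph{dominates} $\SE'$, and write $\SE'\preceq\SE$, if $\SR_w(\SE)\leq\SR_w(\SE')$ for all $w$. For two hypotheses this is equivalent to the existence of a Markov kernel, the same for both models, that transforms the data of $\SE$ into data distributed as those of $\SE'$ \citep{blackwell53,torgersen91}. Domination is thus preserved under independent products $\SE\otimes\SE''$. It implies that $\SE$ is at least as good as $\SE'$ for the power at every level and for every $f$-divergence. This includes the symmetric Kullback-Leibler criterion $\Phi_{KL}=\Ex_1\{L\}-\Ex_0\{L\}$ and the Bayesian entropy criterion considered by \cite{yousefi22}.

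Let $\SG(\gamma)$ be the experiment $\SN(0,1)$ against $\SN(0,\gamma)$. Adding independent noise and rescaling shows that $\SG(\gamma)\preceq\SG(\gamma')$ when $\gamma$ lies between $1$ and $\gamma'$. Denote by $\lambda_1(S)\geq\lambda_2(S)\geq\cdots$ the eigenvalues of $\Kb_{0,S}^{-1}\Kb_{1,S}$ above $1$ and by $\mu_1(S)\leq\mu_2(S)\leq\cdots$ those below $1$, both sequences being continued with ones. By simultaneous diagonalisation, $S$ is equivalent to
\begin{equation}\label{diag}
\bigotimes_{j\geq1}\big[\SG(\lambda_j(S))\otimes\SG(\mu_j(S))\big]\,.
\end{equation}
By the Courant-Fischer theorem, adding points to $S$ cannot decrease $\lambda_j(S)$ or increase $\mu_j(S)$.

Finally, a symmetric kernel $Q$ is identified with the forms $Q[u,v]=u\TT Qv$ and $Q[v]=Q[v,v]$. The vectors supported on $W\subset\SX$ form the space $\RR^W$, and a vector is \emph{$k$-sparse} if it has at most $k$ non-zero entries. Inequalities between quadratic forms are meant pointwise.

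\section{Exact domination by a static design}\label{S:main}

In this section $\SX$ is finite. Given $n$, define
\begin{equation}\label{sizes}
M=14001\,n\,,\quad r=2M\,,\quad R=(4n+1)\,r\,,\quad k=3R^2n\,,\quad m=10\,r^4k\,.
\end{equation}
For each $j\leq n$, choose a design maximising $\lambda_j$ and a design minimising $\mu_j$ among those with at most $m$ points. Choose also a design maximising $\lambda_M$ and a design minimising $\mu_M$ among those with at most $Mm$ points. Let $S^*$ be the union of these $2n+2$ designs. Then $|S^*|\leq2(n+M)m\leq Cn^{10}$, where $C$ is an absolute constant.

\begin{thm}\label{Th:main}
For any two zero-mean Gaussian models with strictly positive definite kernels on a finite set $\SX$, the static design $S^*$, of size at most $Cn^{10}$, dominates every sequential design of size $n$.
\end{thm}

The proof simulates the sequential design by $n$ linear measurements of an auxiliary Gaussian vector. Section~\ref{S:linear} shows that only the $n$ largest and $n$ smallest eigenvalues of this vector matter. They may be slightly more extreme than those of $S^*$, and Section~\ref{S:exchange} shows that the remaining eigenvalues of $S^*$ make up for the excess. The auxiliary vector is built in Section~\ref{S:proof}, with the tool developed in Section~\ref{S:sparse}.

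\subsection{Sequential linear measurements}\label{S:linear}

The first lemma uses a row-by-row Cholesky factorisation, a device also used to simulate adaptive Gaussian mechanisms in differential privacy \citep{smith22}. The kernels $P_\pm$ in it need not be positive semi-definite on the whole of $\SX$.

\begin{lem}\label{L:sim}
Suppose that
\[
K_0=\sum_{l=1}^p f_lf_l\TT+P_++P_-\,,\qquad K_1=\sum_{l=1}^p\gamma_lf_lf_l\TT+\gamma_+P_++\gamma_-P_-\,,
\]
where $f_l\in\RR^\SX$, the $\gamma_l$ and $\gamma_\pm$ are positive, and $P_\pm[v]\geq0$ for all $n$-sparse $v$. Let $Z\in\RR^{p+2n}$ have independent centred normal components, with unit variances under model $0$, and with variances $\gamma_1,\ldots,\gamma_p$, $\gamma_+$ ($n$ times) and $\gamma_-$ ($n$ times) under model $1$. Then every sequential design of size $n$ is equivalent to $n$ sequentially chosen linear measurements of $Z$.
\end{lem}

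\begin{proof}
For given $x_1,\ldots,x_n$, let $C^\pm$ be the lower triangular Cholesky factor of $P_\pm$ at these points, with a zero column whenever a pivot vanishes. Its $j$-th row depends only on $x_1,\ldots,x_j$. When the design asks for $Y(x_j)$, answer
\[
y_j=\sum_{l\leq p}f_l(x_j)Z_l+\sum_{l\leq j}\big(C^+_{jl}Z_{p+l}+C^-_{jl}Z_{p+n+l}\big)\,.
\]
For fixed points $T$ these measurements have covariance $\Kb_{i,T}$ under model $i$. The successive conditional distributions of the $y_j$ are therefore the kriging distributions.
\end{proof}

The second lemma relies on the infinite divisibility of Gaussian experiments; see \cite{janssen85} for the general notion.

\begin{lem}\label{L:linear}
Let $Z\sim\SN(0,I)$ under model $0$ and $Z\sim\SN(0,\Gamma)$ under model $1$, with $\Gamma$ nonsingular, and let $\lambda_j,\mu_j$ be the eigenvalues of $\Gamma$, arranged as in \eqref{diag}. Any experiment $\SE$ made of $n$ sequentially chosen linear measurements of $Z$ is dominated by $\SG_n=\bigotimes_{j\leq n}[\SG(\lambda_j)\otimes\SG(\mu_j)]$.
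\end{lem}

\begin{proof}
Put $\psi_u(s)=s(s-1)/[s+(1-s)u]$ for $u>0$. The logarithm of the Hellinger transform of $\SN(0,1)$ against $\SN(\eta,\gamma)$ is
\begin{equation}\label{hell}
\frac{\eta^2}{2}\,\psi_\gamma(s)+\frac{1-s}{2}\log\gamma-\frac12\log[s+(1-s)\gamma]
=\frac{\eta^2}{2}\,\psi_\gamma(s)+\int_1^\gamma\psi_u(s)\,\frac{u-1}{2u}\,\dd u\,.
\end{equation}
The function $\psi_1$ is a Gaussian cumulant function. For $u\neq1$ and $\kappa=1-1/u$,
\[
\psi_u(s)=\frac{1-\kappa}{\kappa^2}\Big(\frac{1}{1-s\kappa}-1\Big)-\frac{s}{\kappa}
\]
is the cumulant function of a shifted compound Poisson variable with exponential jumps. All the $\psi_u$ vanish at $s=1$. By the L\'evy-Khintchine formula, for each finite positive measure $\omega$ with compact support in $(0,\infty)$ there is thus a variable $\zeta$ with
\begin{equation}\label{zeta}
\log\Ex\{e^{s\zeta}\}=\int\psi_u(s)\,\dd\omega(u)\,,\qquad \Ex\{e^\zeta\}=1\,.
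\end{equation}

Given the data $\yb$ of $\SE$, the vector $Z$ is Gaussian on an affine subspace of codimension at most $n$. Its precision matrices under the two models are the compressions of $I$ and $\Gamma^{-1}$ to that subspace. This residual experiment $\SE_\yb$ is a product of experiments of the form in \eqref{hell}, and by Cauchy interlacing its variance ratios satisfy $\lambda_j'\geq\lambda_{j+n}$ and $\mu_j'\leq\mu_{j+n}$. Let $\SG'=\bigotimes_{j>n}[\SG(\lambda_j)\otimes\SG(\mu_j)]$. It follows from \eqref{hell} that
\[
\log h_s(\SE_\yb)-\log h_s(\SG')=\int\psi_u(s)\,\dd\omega_\yb(u)
\]
for a positive measure $\omega_\yb$. Draw $\yb$ under model $0$, and then $\zeta$ as in \eqref{zeta} with $\omega=\omega_\yb$. Computing the Hellinger transform of the whole vector $Z$ in two ways gives
\[
h_s(\SG_n)\,h_s(\SG')=\Ex_0\{e^{sL(\yb)}h_s(\SE_\yb)\}=\Ex_0\{e^{s[L(\yb)+\zeta]}\}\,h_s(\SG')\,,\qquad 0<s<1\,.
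\]
We cancel $h_s(\SG')$. By uniqueness of Laplace transforms, $L(\yb)+\zeta$ is distributed as the log-likelihood ratio of $\SG_n$ under model $0$. Since $\Ex\{e^\zeta\,|\,\yb\}=1$, Jensen's inequality gives $\SR_w(\SG_n)\leq\SR_w(\SE)$ for all $w$.
\end{proof}

\subsection{An exchange inequality}\label{S:exchange}

If $b'>b>1$, no number of copies of $\SG(b)$ dominates $\SG(b')$, whose likelihood ratio has a heavier tail. The obstruction disappears when both sides contain a still larger eigenvalue.

\begin{lem}\label{L:exchange}
Let $0<a<1<b<\Lambda$, and define $b'\in(b,\Lambda)$ by
\begin{equation}\label{widen}
\frac{b'-a}{\Lambda-b'}=9\,\frac{b-a}{\Lambda-b}\,.
\end{equation}
Then $\SG(\Lambda)\otimes\SG(b')\preceq\SG(\Lambda)\otimes[\SG(a)\otimes\SG(b)]^{\otimes7000}$.
\end{lem}

\begin{proof}
On $(0,\Lambda)$ we use the increasing coordinate $\sigma(\gamma)=(\gamma-1)(\Lambda-1)/(\Lambda-\gamma)$. Then \eqref{widen} reads $\sigma(b')-\sigma(a)=9[\sigma(b)-\sigma(a)]$, and
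\begin{equation}\label{speed}
\frac{\dd\log\gamma}{\dd\sigma}=\frac{(\Lambda-\gamma)^2}{\gamma(\Lambda-1)^2}\quad\mbox{is decreasing in }\gamma\,.
\end{equation}
Let $\sigma_*$ be whichever of $\sigma(a)$ and $\sigma(b)$ has the larger modulus. For $t\in[0,1]$ set
\[
\SE_t=\SG(\Lambda)\otimes\SG(\gamma_t)\otimes\SG(\tilde\gamma_t)^{\otimes6999}\,,
\]
where $\sigma(\gamma_t)$ moves linearly from $\sigma(b')$ to $\sigma(b)$, and $\sigma(\tilde\gamma_t)$ moves linearly from $\sigma_*/2$ to $\sigma_*$. It is enough to prove that $\SE_0\preceq\SE_1$.

Let $F_t$ be the law of the log-likelihood ratio of $\SE_t$ under model $0$, and let $H_t(x)=\int\min\{1,e^{\ell-x}\}\,\dd F_t(\ell)$. As $\SR_w(\SE_t)=wH_t(\log[w/(1-w)])$, we must show that $H_1\leq H_0$. For $\gamma\neq1$ and $\kappa=1-1/\gamma$, let $e_\gamma(y)=e^{-y/\kappa}$ if $y/\kappa>0$, and $e_\gamma(y)=0$ otherwise. For $0<s<1$,
\[
\int e^{sx}H_t(x)\,\dd x=\frac{h_s(\SE_t)}{s(1-s)}\,,\qquad \int e^{sy}e_\gamma(y)\,\dd y=\frac{|\gamma-1|}{s+(1-s)\gamma}\,.
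\]
Differentiating \eqref{hell} with respect to $\gamma$ and comparing Laplace transforms, we get, almost everywhere,
\begin{equation}\label{flow}
H_0-H_1=\frac12\int_0^1F_t*\Big(6999\,\Big|\frac{\dd\log\tilde\gamma_t}{\dd t}\Big|\,e_{\tilde\gamma_t}-\Big|\frac{\dd\log\gamma_t}{\dd t}\Big|\,e_{\gamma_t}\Big)\,\dd t\,.
\end{equation}
Because of the factor $\SG(\Lambda)$, the law $F_t$ has a convolution factor with density proportional to $g(x)=x^{-1/2}e^{-x\Lambda/(\Lambda-1)}$, $x>0$. We show that the convolution of $g$ with the bracket in \eqref{flow} is non-negative. With $\sigma=\sigma(\gamma)$,
\[
(g*e_\gamma)(x)=e^{-x\Lambda/(\Lambda-1)}J_\sigma(x)\,,\qquad J_\sigma(x)=\int_{y/\sigma>0,\ y<x}(x-y)^{-1/2}e^{-y/\sigma}\,\dd y\,.
\]
If $\sigma>0$ and $x\leq0$, then $J_\sigma(x)=0$, so only $x>0$ matters. There,
\begin{equation}\label{Jbounds}
J_\sigma(x)\geq\frac{\min(x,|\sigma|)}{2\sqrt{x}}\quad(\sigma\neq0)\,,\qquad
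J_\sigma(x)\leq\frac{3\min(x,\sigma)}{\sqrt{x}}\quad(\sigma>0)\,.
\end{equation}
For the lower bound, note that $J_\sigma(x)\geq\sigma(1-e^{-x/\sigma})/\sqrt x$ if $\sigma>0$, and $J_\sigma(x)\geq|\sigma|/\sqrt{x+|\sigma|}$ if $\sigma<0$, by Jensen's inequality. For the upper bound, $J_\sigma(x)\leq2\sqrt x$, and splitting the integral at $x/2$ gives $J_\sigma(x)\leq\sqrt2(1+2/e)\,\sigma/\sqrt x$.

Now $0<\sigma(\gamma_t)\leq17|\sigma_*|\leq34|\sigma(\tilde\gamma_t)|$, so $J_{\sigma(\gamma_t)}\leq204\,J_{\sigma(\tilde\gamma_t)}$ by \eqref{Jbounds}. Moreover, $\sigma(\gamma_t)$ moves at most $32$ times as fast as $\sigma(\tilde\gamma_t)$. Since $\tilde\gamma_t\leq\gamma_t$, the same is true of $\log\gamma_t$ and $\log\tilde\gamma_t$, by \eqref{speed}. As $32\times204<6999$, the right-hand side of \eqref{flow} is non-negative. The $H_t$ are continuous, so $H_1\leq H_0$ everywhere.
\end{proof}

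\subsection{Sparse minimisers of quadratic forms}\label{S:sparse}

Let $A$ be a linear map on $\RR^\SX$. A \emph{lift of $A$ on $W$} is a linear map $U$ from the range of $A$ to $\RR^W$ such that $AU$ is the identity. We call a form $Q$ \emph{$(A,m)$-positive} if $Q[e]>0$ for every non-zero $m$-sparse $e$ with $Ae=0$. The next lemma provides lifts on small sets that do as well as all sparse vectors at once. Its proof combines the minimax theorem with Carath\'eodory's theorem, both familiar from optimal design \citep{kiefer74}. A minimax argument followed by sparsification also underlies the compression schemes of \cite{moran16}.

\begin{lem}\label{L:sparse}
Let $r$ and $k$ be any positive integers, and let $A$ have rank at most $r$.
\begin{itemize}
\item[(i)] If $Q$ is $(A,3r^2k)$-positive, there are finitely many lifts $U_l$, each on at most $3r^2k$ points, and probability weights $\nu_l$, such that $\sum_l\nu_l\,Q[U_lAv]\leq Q[v]$ for all $k$-sparse $v$.
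\item[(ii)] If $Q$ is $(A,10r^4k)$-positive, there is a lift $U$ on at most $9r^4k$ points such that $Q[v]\geq Q[UAv]+\frac19\,Q[v-UAv]$ for all $k$-sparse $v$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $A\neq0$. Choose $W_0$ with $|W_0|\leq r$ such that $A\RR^{W_0}$ is the range of $A$. All the sets $W\supset W_0$ used below are small enough for the positivity assumption to apply. Hence $N_W(\xi)=\min\{Q[u]:u\in\RR^W,\,Au=\xi\}$ is a quadratic form in $\xi$, non-increasing in $W$. The minimiser $U_W\xi$ defines a lift, and
\begin{equation}\label{pyth}
Q[u]=N_W(\xi)+Q[u-U_W\xi]\qquad\mbox{for }u\in\RR^W,\ Au=\xi\,.
\end{equation}

Fix $V\supset W_0$ and consider the following game. The minimising player chooses $W\supset V$ with $|W\setminus V|\leq2r^2k$. The maximising player chooses a set $T$ with $|T|\leq k$ and a unit vector $\xi$ in the range of $A$. The payoff is $N_W(\xi)-N_{V\cup T}(\xi)$. A mixed strategy of the second player acts only through the mean of $(\xi\xi\TT,N_{V\cup T}(\xi))$, which lies in an affine space of dimension at most $r(r+1)/2$. By Carath\'eodory's theorem it can be taken to have at most $r(r+1)/2+1\leq2r^2$ atoms. Replying with the union of $V$ and the corresponding sets $T$ gives a non-positive payoff. By the minimax theorem there are therefore probability weights $\nu_W$ with
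\begin{equation}\label{minimax}
\sum_W\nu_WN_W\leq N_{V\cup T}\qquad\mbox{for all }|T|\leq k\,.
\end{equation}
Taking $V=W_0$ proves (i).

By Carath\'eodory's theorem again, at most $2r^2$ of the $\nu_W$ need to be positive. The union $V'$ of the corresponding sets $W$ satisfies $|V'\setminus V|\leq4r^4k$ and $N_{V'}\leq N_{V\cup T}$ for all $|T|\leq k$. We apply this construction twice, with $W_1=W_0'$ and $W_2=W_1'$, and take $U=U_{W_2}$.

Let $v$ be supported on $T$ with $|T|\leq k$. Let $u_1$, $u_T$ and $u_2$ be the minimisers for $\xi=Av$ on $W_1$, $W_1\cup T$ and $W_2$. Then
\[
Q[v]\geq Q[u_1]\geq Q[u_T]\geq Q[u_2]\,.
\]
By \eqref{pyth}, each of $Q[v-u_T]$, $Q[u_T-u_1]$ and $Q[u_1-u_2]$ is at most $Q[v]-Q[u_2]$. Since $Q$ is positive definite on $\ker A\cap\RR^{W_2\cup T}$, the triangle inequality gives $Q[v-u_2]\leq9\,(Q[v]-Q[u_2])$.
\end{proof}

\subsection{Proof of Theorem~\ref{Th:main}}\label{S:proof}

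The integers $M,r,R,k,m$ are again those of \eqref{sizes}. Fix $\me>0$ and set, for $j\leq n$,
\[
\bar\lambda_j=(1+\me)^2\lambda_j(S^*)\,,\quad \bar\mu_j=\frac{\mu_j(S^*)}{(1+\me)^2}\,,\quad b=(1+\me)\lambda_M(S^*)\,,\quad a=\frac{\mu_M(S^*)}{1+\me}\,.
\]
Define $b'$ by \eqref{widen} with $\Lambda=\bar\lambda_1$. Define $1/a'$ by the same equation with $(1/b,1/a,1/\bar\mu_1)$ in place of $(a,b,\Lambda)$; this amounts to interchanging the models. Thus
\[
\bar\mu_1<a'<a<1<b<b'<\bar\lambda_1\,.
\]
Put $\theta_j^+=\max(\bar\lambda_j,b')$ and $\theta_j^-=\min(\bar\mu_j,a')$, and introduce the forms
\[
D_j^+=\theta_j^+K_0-K_1\,,\quad D_j^-=K_1-\theta_j^-K_0\,,\quad Q_+=b'K_0-K_1\,,\quad Q_-=K_1-a'K_0\,.
\]

\paragraph{Step 1: removing the extreme directions.}
Take a maximal family of $m$-sparse vectors $v_l$ that are mutually orthogonal for the form $K_1-bK_0$ and on which this form is positive. It has fewer than $M$ members. Otherwise some design with at most $Mm$ points would have $\lambda_M>b$, contrary to the definition of $S^*$. By maximality, $K_1[e]\leq bK_0[e]$ for every $m$-sparse $e$ annihilated by the functionals $(K_1-bK_0)[v_l,\cdot]$. Arguing in the same way with $aK_0-K_1$, we obtain a linear map $A$ of rank at most $r=2M$ such that
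\begin{equation}\label{tail}
aK_0[e]\leq K_1[e]\leq bK_0[e]\qquad\mbox{for all $m$-sparse $e$ with }Ae=0\,.
\end{equation}
The forms $D_j^\pm$ and $Q_\pm$ are therefore $(A,m)$-positive.

\paragraph{Step 2: two minorants of low rank.}
Apply Lemma~\ref{L:sparse}(ii) to $A$ and each $D_j^\pm$, and call the lifts $U_j^\pm$. Let $B$ be the linear map that collects $A$ and the functionals $K_0[u,\cdot]$ and $K_1[u,\cdot]$, where $u$ runs through a basis of the range of each $U_j^\pm$. Its rank is at most $R$. Since $Av$ is a linear function of $\xi=Bv$, so is $u_j^\pm(\xi)=U_j^\pm Av$.

The forms $Q_\pm$ are $(B,k)$-positive, where $k=3R^2n$. Apply Lemma~\ref{L:sparse}(i) to $B$ and $Q_\pm$, with $(R,n)$ in place of $(r,k)$. This gives quadratic forms $q_\pm$ on the range of $B$ such that
\begin{equation}\label{minor}
q_\pm(Bv)\leq Q_\pm[v]\qquad\mbox{for all $n$-sparse }v\,.
\end{equation}
Moreover, $q_\pm(\xi)$ is an average of values $Q_\pm[v_\pm]$ at $k$-sparse vectors with $Bv_\pm=\xi$. Define the forms $q_0$ and $q_1$ by
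\[
b'q_0-q_1=q_+\,,\qquad q_1-a'q_0=q_-\,.
\]

\paragraph{Step 3: the eigenvalues of $q_1$ relative to $q_0$.}
We claim that, for $j\leq n$ and all $\xi$,
\begin{equation}\label{key}
(\theta_j^+q_0-q_1)(\xi)\geq D_j^+[u_j^+(\xi)]\,,\qquad (q_1-\theta_j^-q_0)(\xi)\geq D_j^-[u_j^-(\xi)]\,.
\end{equation}
Interchanging the models turns the second inequality into the first, so we prove the first. Write $\theta=\theta_j^+$, $D=D_j^+$ and $u=u_j^+(\xi)$. With
\[
\alpha=\frac{\theta-a'}{b'-a'}\,,\qquad \beta=\frac{\theta-b'}{b'-a'}\geq0\,,
\]
we have $D=\alpha Q_++\beta Q_-$ and $\theta q_0-q_1=\alpha q_++\beta q_-$. It thus suffices to show that $\alpha Q_+[v_+]+\beta Q_-[v_-]\geq D[u]$ for any two $k$-sparse vectors with $Bv_+=Bv_-=\xi$.

The vectors $e_\pm=v_\pm-u$ are $m$-sparse and lie in $\ker A$. By the definition of $B$, $K_i[u,e_+]=K_i[u,e_-]$ for $i=0,1$. Hence $D[u,e_+]$ and $D[u,e_-]$ have a common value $\chi$, and
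\begin{equation}\label{expand}
\alpha Q_+[v_+]+\beta Q_-[v_-]=D[u]+2\chi+\alpha Q_+[e_+]+\beta Q_-[e_-]\,.
\end{equation}
Lemma~\ref{L:sparse}(ii), applied to both $v_+$ and $v_-$, gives
\begin{equation}\label{cross}
2\chi\geq-\tfrac89\min\{D[e_+],D[e_-]\}\,.
\end{equation}
For $e\neq0$ as in \eqref{tail}, the ratio $\alpha Q_+[e]/D[e]$ equals $\tau(K_1[e]/K_0[e])$, where $\tau(z)=\alpha(b'-z)/(\theta-z)$. On $[a,b]$ this function is non-increasing with values in $[0,1]$. Using $\alpha\leq(\theta-a)/(b'-a)$, then $\theta\leq\bar\lambda_1$, and finally \eqref{widen}, we find
\[
\tau(a)-\tau(b)=\frac{\alpha(\theta-b')(b-a)}{(\theta-a)(\theta-b)}\leq\frac{(\theta-b')(b-a)}{(b'-a)(\theta-b)}\leq\frac{(\bar\lambda_1-b')(b-a)}{(b'-a)(\bar\lambda_1-b)}=\frac19\,.
\]
Therefore
\[
\alpha Q_+[e_+]+\beta Q_-[e_-]\geq\tau(b)D[e_+]+[1-\tau(a)]D[e_-]\geq\tfrac89\min\{D[e_+],D[e_-]\}\,.
\]
Together with \eqref{expand} and \eqref{cross}, this proves \eqref{key}.

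The range of $U_j^\pm$ is supported on at most $m$ points. By the definition of $S^*$, the form $D_j^\pm$ has at most $j-1$ negative eigenvalues there. By \eqref{key}, the same holds for $\theta_j^+q_0-q_1$ and $q_1-\theta_j^-q_0$. For $j=1$ this says that $\bar\mu_1q_0\leq q_1\leq\bar\lambda_1q_0$, so $q_0$ and $q_1$ are positive semi-definite with the same null space. We can thus write
\[
q_0(Bv)=\sum_l(f_l\TT v)^2\,,\qquad q_1(Bv)=\sum_l\gamma_l(f_l\TT v)^2\,,\qquad\gamma_l>0\,.
\]
For each $j\leq n$, at most $j-1$ of the $\gamma_l$ exceed $\theta_j^+$, and at most $j-1$ are below $\theta_j^-$.

\paragraph{Step 4: comparison of the experiments.}
Set
\[
P_+[v]=\frac{Q_-[v]-q_-(Bv)}{b'-a'}\,,\qquad P_-[v]=\frac{Q_+[v]-q_+(Bv)}{b'-a'}\,.
\]
By \eqref{minor}, the assumptions of Lemma~\ref{L:sim} hold with $\gamma_+=b'$ and $\gamma_-=a'$. For $j\leq n$, the vector $Z$ of that lemma has $\lambda_j\leq\theta_j^+$ and $\mu_j\geq\theta_j^-$. By Lemma~\ref{L:linear}, every sequential design $\pi$ of size $n$ satisfies
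\[
\pi\preceq\bigotimes_{j\leq n}\big[\SG(\theta_j^+)\otimes\SG(\theta_j^-)\big]
\preceq\bigotimes_{j\leq n}\big[\SG(\bar\lambda_j)\otimes\SG(\bar\mu_j)\big]\otimes\big[\SG(a')\otimes\SG(b')\big]^{\otimes n}\,.
\]
Lemma~\ref{L:exchange} leaves the factor $\SG(\Lambda)$ in place, so it can be used repeatedly. We apply it $n$ times with $\SG(\bar\lambda_1)$, and $n$ times with $\SG(\bar\mu_1)$ after interchanging the models. Since $14000\,n=M-n$, this gives
\[
\pi\preceq\bigotimes_{j\leq n}\big[\SG(\bar\lambda_j)\otimes\SG(\bar\mu_j)\big]\otimes\big[\SG(a)\otimes\SG(b)\big]^{\otimes(M-n)}\,.
\]
The Bayes risks of the right-hand side are continuous in $\me$, so the relation persists at $\me=0$. For $\me=0$ the right-hand side is dominated, factor by factor, by the first $M$ terms of \eqref{diag} with $S=S^*$. Hence $\pi\preceq S^*$. \qed

\paragraph{Example~1: the role of the common mean.}
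Take $\SX=\{1,\ldots,N\}$ with $N=2^{n-2}\geq4$. Let $Y(j)=X_j+\delta\,\me_j$, where the $\me_j$ and the $Z_l$ below are independent standard normal variables. Under model $1$, $X_j=Z_{\lceil j/2\rceil}$. Under model $0$, $X_1=0$, $X_N=1$ and otherwise $X_j=Z_{\lfloor j/2\rfloor}$. For each pair of neighbours, exactly one of the models forces $X_j=X_{j+1}$.

A sequential design can reject model $0$ if $Y(N)-Y(1)<1/2$. Otherwise it finds by bisection two neighbours with $Y(j+1)-Y(j)\geq1/(2N)$, and rejects the model that forces $X_j=X_{j+1}$. This takes $n$ observations, and the error probability is at most $N\exp(-c_N/\delta^2)$ for some $c_N>0$.

Suppose that a static design omits a point. The vector equal to $0$ on the left of that point and to $1$ on its right then satisfies the constraints of both models. On a cube of side $\delta\leq1$ around this vector, both densities are bounded below by a constant independent of $\delta$. The error probability is thus at least $c_N'\delta^N$. For small $\delta$, domination requires all $2^{n-2}$ points, so Theorem~\ref{Th:main} does not extend to models with different means.

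\section{General design regions and designs of quadratic size}\label{S:quadratic}

We return to zero means and let $\SX$ be arbitrary. We say that a static design $S$ \emph{matches size $n$ within $\me$} if $\SR_w(S)\leq\SR_w(\pi)+\me$ for all $w$ and all sequential designs $\pi$ of size $n$.

\begin{lem}\label{L:finite}
For every $\me>0$ there is a finite set $F\subset\SX$ such that, for every $w$, restricting the sequential designs of size $n$ to $F$ increases $\inf_\pi\SR_w(\pi)$ by at most $\me$.
\end{lem}

\begin{proof}
The risks are $1$-Lipschitz in $w$, so by taking a finite union it suffices to treat one $w$. For distinct points $x_1,\ldots,x_n$ forming $T$, let $V_n^F=\min\{w\,\varphi(\yb;\Kb_{0,T}),(1-w)\varphi(\yb;\Kb_{1,T})\}$. For finite $F$ with $|F|\geq n$, define backwards
\[
V_j^F=\min_{x_{j+1}\in F\setminus\{x_1,\ldots,x_j\}}\int V_{j+1}^F\,\dd y_{j+1}\,.
\]
Then $V_0^F$ is the optimal risk on $F$. For fixed $x_1,\ldots,x_j$, the function $V_j^F$ is continuous in $(y_1,\ldots,y_j)$ and non-increasing in $F$. By the Lindel\"of property, $V_j=\inf_FV_j^F$ is the pointwise limit along some increasing sequence of sets. Monotone convergence gives $V_j\leq\int V_{j+1}\,\dd y_{j+1}$ for every new point $x_{j+1}\in\SX$. Backward induction along any $\pi$ then shows that $V_0\leq\SR_w(\pi)$.
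\end{proof}

Applying Theorem~\ref{Th:main} on $F$ gives a design whose size does not depend on $\me$.

\begin{cor}
For two zero-mean models with strictly positive definite kernels on any set $\SX$, and any $\me>0$, some static design with at most $Cn^{10}$ points matches size $n$ within $\me$.
\end{cor}

\subsection{Two upper bounds}

Most of the work in Section~\ref{S:main} is caused by the fact that a favourable configuration of points cannot be replicated. For stationary models on an unbounded region it can.

\begin{thm}\label{Th:stat}
Let $\SX=\RR^d$ or $\ZZ^d$, and let the two zero-mean models have stationary, strictly positive definite kernels that tend to zero at infinity. For every $\me>0$, some static design with at most $2n^2$ points matches size $n$ within $\me$.
\end{thm}

\begin{proof}
Take $F$ from Lemma~\ref{L:finite} with tolerance $\me/2$. Among the $n$-point subsets of $F$, let $T_+$ maximise $\lambda_1$ and let $T_-$ minimise $\mu_1$, with optimal values $b$ and $a$. If $a=b=1$, designs of size $n$ in $F$ carry no information. Otherwise Lemma~\ref{L:sim} applies with $p=0$, $P_+=(K_1-aK_0)/(b-a)$ and $P_-=(bK_0-K_1)/(b-a)$. Every sequential design of size $n$ in $F$ is thus dominated by $[\SG(a)\otimes\SG(b)]^{\otimes n}$.

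Let $S$ consist of $n$ translates of $T_+$ and $n$ translates of $T_-$. As the translates move apart, the laws of the observations converge in total variation to those of $2n$ independent blocks. This limit experiment dominates $[\SG(a)\otimes\SG(b)]^{\otimes n}$.
\end{proof}

This covers the Mat\'ern 3/2 and 5/2 kernels of \cite{yousefi22} on the whole plane or on an infinite grid. Without stationarity, a quadratic size is still enough for any fixed tolerance.

\begin{thm}\label{Th:approx}
For two zero-mean models with strictly positive definite kernels on any set $\SX$, and any integer $N\geq1$, some static design with at most $N$ points matches size $n$ within $(2n+1)/\sqrt N$.
\end{thm}

\begin{proof}
We prove the smaller bound $\sqrt{2n(2n+1)/N}$ for finite $\SX$. Lemma~\ref{L:finite} then gives the general case.

Write $h=h_{1/2}$. Start from the empty design, where $h=1$, and add a set of $n$ points as long as this decreases $h$ by more than $n/N$. Fewer than $N/n$ additions are possible. The final design $S$ has $|S|\leq N$, and
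\begin{equation}\label{stop}
h(S)(1-\gamma)\leq n/N\,,\qquad\mbox{where }\gamma=\min_{|T|=n}h(S\cup T)/h(S)\,.
\end{equation}

Let $Y_0$ and $Y_1$ be independent fields with kernels $K_0$ and $K_1$, and put $U=(Y_0+Y_1)/\sqrt2$ and $V=(Y_0-Y_1)/\sqrt2$. For any design $W$, the Gaussian determinant formulae give
\[
\sqrt{\varphi(\cdot;\Kb_{0,W})\,\varphi(\cdot;\Kb_{1,W})}=h(W)\,\varphi\big(\cdot;\mathrm{Cov}(U_W|V_W)\big)\,,\qquad I(U_W;V_W)=-2\log h(W)\,,
\]
where $I$ is the mutual information. Take $W=S\cup T$ with $|T|=n$. Let $\Sigma=\mathrm{Cov}(U_T|V_W)$, and let $K$ be the kernel $\mathrm{Cov}(U|V_S)$, which is strictly positive definite. Then $\Sigma\leq\Kb_T$, and by the chain rule
\[
\tfrac12\log\frac{\det\Kb_T}{\det\Sigma}=I(U_T;V_W|V_S)\leq I(U_W;V_W)-I(U_S;V_S)\leq-2\log\gamma\,.
\]
Hence $\gamma^4\Kb_T\leq\Sigma\leq\Kb_T$, so that $\varphi(\yb;\Sigma)\geq\gamma^{2n}\varphi(\yb;\gamma^4\Kb_T)$.

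Let $\SE$ be the experiment that runs $\pi$ and then observes the remaining points of $S$. Integrating first over these remaining observations, and then using \eqref{mass} for the kernel $\gamma^4K$, we get $h(\SE)\geq\gamma^{2n+1}h(S)$. By \eqref{stop}, $h(S)-h(\SE)\leq n(2n+1)/N$.

For any experiment put $\vartheta=(p_1-p_0)/(p_1+p_0)$. Under the equal mixture of the two models,
\[
h=\Ex\sqrt{1-\vartheta^2}\,,\qquad \SR_w=\Ex\min\{w(1-\vartheta),(1-w)(1+\vartheta)\}\,,
\]
and $\vartheta_S$ is the conditional expectation of $\vartheta_\SE$ given the observations on $S$. The second derivative of $\sqrt{1-\vartheta^2}$ is at most $-1$, so $\Ex(\vartheta_\SE-\vartheta_S)^2\leq2[h(S)-h(\SE)]$. Finally,
\[
\SR_w(S)-\SR_w(\pi)\leq\SR_w(S)-\SR_w(\SE)\leq\Ex|\vartheta_\SE-\vartheta_S|\leq\sqrt{2n(2n+1)/N}\,.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

The order $n^2$ in Theorems~\ref{Th:stat} and~\ref{Th:approx} cannot be improved, even against designs with only two stages.

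\begin{thm}\label{Th:lower}
For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. For every $d$ and all large $n$, there are two stationary, strictly positive definite correlation kernels on $\RR^d$, infinitely differentiable, compactly supported and depending on $n$, such that the corresponding zero-mean models satisfy:
\begin{itemize}
\item[(i)] a two-stage design with at most $n$ points has average hit rate at least $1-\delta$;
\item[(ii)] every static design with at most $cn^2$ points has average hit rate at most $1/2+\delta$.
\end{itemize}
\end{thm}

The proof is given in Appendix~\ref{S:app}. The second stage chooses, among exponentially many points, those whose weak correlations with the first-stage points agree in sign with the first-stage data. A similar mechanism appears in the model problem of \cite{aaronson15}. The difficulty here is to realise it with stationary kernels without creating a good static design.

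\section{Conclusions}

For two fully specified zero-mean Gaussian process models on a finite candidate set, anything that can be learnt actively about the true model can also be learnt from a static design of polynomially larger size. That design depends neither on the sequential rule nor on the prior or the loss, and it is defined through the extreme eigenvalues of $\Kb_0^{-1}\Kb_1$. The worst-case size is of order $n^2$ when a fixed small tolerance is accepted, and also for stationary kernels on $\RR^d$ that vanish at infinity, however small the tolerance.

We have not optimised the constants in Theorem~\ref{Th:main}, and the best exponent for exact domination, which lies between $2$ and $10$, remains open. The results concern the number of observations and do not give an efficient algorithm for finding the designs. Models with unknown covariance parameters are not covered.

\appendix
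\section*{Appendix}
\section{Stationary kernels with a quadratic gain from sequential design}\label{S:app}

We prove Theorem~\ref{Th:lower}. Fix $c_0=128/\delta$, and put $q=\lfloor n/2\rfloor$ and $\varrho=\sqrt{c_0/q}$. We take $n$ large enough that $\varrho\leq1/2$.

\subsection{The kernels}

Assign distinct powers of $5$, denoted by $t_\alpha$, to the indices $\alpha=j\in\{1,\ldots,q\}$ and $\alpha=(u,l)\in\{-1,1\}^q\times\{1,\ldots,q\}$. An integer has at most one representation $\sum_\alpha\epsilon_\alpha t_\alpha$ with integer coefficients $|\epsilon_\alpha|\leq2$. Let $G$ be uniform on $\{-1,1\}^q$, and set
\[
c_{i,j}=\varrho\,G_j\,,\qquad c_{i,(u,l)}=(-1)^i\varrho\,\mathrm{sign}(u\TT G)\,,
\]
with $\mathrm{sign}(0)=0$. We use averaged Riesz products \citep{zygmund59} as spectral densities:
\[
f_i(\omega)=\frac12+\frac12\,\Ex\prod_\alpha\big[1+2c_{i,\alpha}\cos(t_\alpha\omega)\big]\geq\frac12\,.
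\]
Their Fourier coefficients satisfy $C_i(0)=1$. At a non-zero $z=\sum_\alpha\epsilon_\alpha t_\alpha$ with $|\epsilon_\alpha|\leq1$ we have $C_i(z)=\frac12\Ex\prod_{\epsilon_\alpha\neq0}c_{i,\alpha}$, and $C_i(z)=0$ elsewhere. Products with an odd number of factors have zero mean, by the symmetry $G\mapsto-G$. Also $C_i(t_j-t_{j'})=0$ for $j\neq j'$, and
\begin{equation}\label{corr}
C_i(\pm t_j\pm t_{(u,l)})=\tfrac12(-1)^i\varrho^2\eta\,u_j\,,\qquad \eta=\frac1q\,\Ex\Big|\sum_jG_j\Big|\in\Big[\frac{1}{2\sqrt q},\frac{1}{\sqrt q}\Big]\,,
\end{equation}
the range of $\eta$ following from Khintchine's inequality. All other products of two factors are the same for both models. Let $\mathcal A=\{\pm t_j\}$, $\mathcal B=\{\pm t_{(u,l)}\}$ and $\Delta=C_1-C_0$. Then
\begin{equation}\label{Delta}
|\Delta(z)|\leq\varrho^2/\sqrt q\ \mbox{ for }z\in\mathcal A+\mathcal B\,,\qquad |\Delta(z)|\leq\varrho^4\ \mbox{ otherwise}\,.
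\end{equation}

Take a smooth function $g$ with compact support in $(0,1)^d$ and unit $L^2$ norm. Write $g_x=g(\cdot-x)$, and let $\tau$ be the unit translation along the first axis in $L^2(\RR^d)$. Define
\[
K_i(x,x')=\Big\langle g_x,\sum_{z\in\ZZ}C_i(z)\tau^zg_{x'}\Big\rangle\,.
\]
These kernels are stationary, smooth and compactly supported. At the integer points of the first axis, which we identify with $\ZZ$, they equal $C_i(x-x')$. Since $f_i\geq1/2$, we have $\Kb_{i,S}\geq\Gamma_S/2$, where $\Gamma_S$ is the Gram matrix of the $g_x$, $x\in S$. Translates of $g$ are linearly independent, so the kernels are strictly positive definite.

\subsection{The two-stage design}

First observe $Y(t_1),\ldots,Y(t_q)$, which are independent standard normal variables under both models, and let $u$ be their vector of signs. Then observe $Y(t_{(u,l)})$ for $l=1,\ldots,q$, and take the average. By \eqref{corr}, given the first stage this average has mean $\frac12(-1)^i\varrho^2\eta\sum_j|Y(t_j)|$. Its conditional variance is at most its unconditional variance for fixed $u$, which is at most $1/q+\varrho^2/2\leq c_0/q$.

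With probability tending to one, $\sum_j|Y(t_j)|\geq q/2$. The mean then has modulus at least $c_0/(8\sqrt q)$. By Chebyshev's inequality, the sign of the average identifies the model with conditional error probability at most $64/c_0=\delta/2$. This proves (i).

\subsection{Static designs}

Let $V\subset\ZZ$ with $|V|=N\leq q^2$. We first show that there are at most $9qN$ triples $(x,a,b)\in V\times\mathcal A\times\mathcal B$ with $x+a+b\in V$.

By uniqueness of representation, two of the sets $V_z=V\cap(z+\mathcal B)$ with different $z$ share at most two points. Call $z$ \emph{heavy} if $|V_z|>2q$. Any $p$ heavy values satisfy $\sum|V_z|\leq N+p(p-1)$, which is impossible for $p=q$. So there are fewer than $q$ heavy values, and the same inequality gives $\sum_{z\ \mathrm{heavy}}|V_z|\leq2N$. Each $z$ can be written as $x+a$ in at most $2q$ ways. Hence at most $4qN$ triples have $x+a$ heavy.

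Let $d_x$ be the number of remaining triples with first entry $x$. Each of them shares its $a$ or its $b$ with at most $4q$ of them, itself included. There are thus at least $d_x(d_x-4q)$ ordered pairs $(x,a,b)$, $(x,a',b')$ with $a\neq a'$ and $b\neq b'$. The two points $x+a+b$ and $x+a'+b'$ of $V$ determine such a pair in at most four ways. Therefore $\sum_xd_x(d_x-4q)\leq4N^2$. By convexity, the average $\bar d$ of the $d_x$ satisfies $\bar d(\bar d-4q)\leq4q^2$, so $\bar d\leq5q$. This proves the count, and with \eqref{Delta} we obtain
\begin{equation}\label{energy}
\sum_{x,x'\in V}\Delta^2(x-x')\leq9N\varrho^4+N^2\varrho^8\leq10\,c_0^4\,|V|/q^2\,.
\end{equation}

Now let $S\subset\RR^d$ with $|S|\leq q^2/2$. Let $\Db=\Kb_{1,S}-\Kb_{0,S}$, and let $\Pi$ be the orthogonal projector onto the span of the $g_x$, $x\in S$. Then
\[
\Phi_{KL}(S)=\tfrac12\,\tr(\Db\Kb_{0,S}^{-1}\Db\Kb_{1,S}^{-1})\leq2\,\tr(\Db\Gamma_S^{-1}\Db\Gamma_S^{-1})=2\,\Big\|\Pi\sum_z\Delta(z)\tau^z\,\Pi\Big\|_{HS}^2\,,
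\]
where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. Each $g_x$ splits into at most two pieces supported in slabs $[z,z+1)\times\RR^{d-1}$. Let $r_z$ be the dimension spanned by the pieces in slab $z$, so that $\sum_zr_z\leq2|S|$. Replacing $\Pi$ by the projector onto the span of all the pieces can only increase the norm. The block for the slabs $z$ and $z'$ then has rank at most $\min(r_z,r_{z'})$ and operator norm at most $|\Delta(z-z')|$. Applying \eqref{energy} to the sets $\{z:r_z\geq l\}$ and summing over $l\geq1$, we find
\[
\Phi_{KL}(S)\leq2\sum_{z,z'}\Delta^2(z-z')\min(r_z,r_{z'})\leq40\,c_0^4\,|S|/q^2\,.
\]
By Pinsker's inequality the average hit rate of $S$ is at most $1/2+\sqrt{\Phi_{KL}(S)}/4$. This is at most $1/2+\delta$ when $|S|\leq cn^2$ and $c$ is small enough, which proves (ii). \qed

\end{document}
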